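\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defi}{Definition}
\newtheorem{alg}{Algorithm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\CN}{\mathcal{CN}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\He}{\mathrm{H}}
\newcommand{\sF}{\mathsf{F}}
\newcommand{\sG}{\mathsf{G}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
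\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}

\begin{document}

\title{A Short Proof of Optimal Data Detection\\ by Message Passing in Systems with Input Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ghods, Jeon, Maleki, and Studer showed that approximate message passing with input noise (AMPI) attains the error rate of the individually optimal detector in large Gaussian systems whenever state evolution has a unique fixed point. Their proof assumes the replica-symmetric prediction and two properties of the optimal detector. The general rigorous substitutes for that prediction first compute the limiting mutual information. We give a short proof that needs neither the assumptions nor the mutual information. By alternately deleting a few rows and a few columns of the system matrix, we show that state evolution started from zero bounds the risk of every estimator from below. This bound uses only the law of large numbers, a second-moment calculation, and a Gaussian change of measure. It holds for every input distribution of finite variance, for both error rate and mean-squared error.
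\end{abstract}

\section{Introduction}

We study the recovery of a signal $\bs\in\CC^N$ that is distorted before it enters a linear channel. The pairs $(s_\ell,x_\ell)$, $\ell=1,\dots,N$, are i.i.d.\ copies of a pair $(S,X)$, and the law of $X$ given $S$ describes the input noise. The receiver has the data $\cD=(\by,\bH)$, where
\begin{align}\label{eq:model}
\by=\bH\bx+\bn,\qquad \bn\sim\CN(\mathbf 0,N_0\bI_M),\quad N_0\ge0 .
\end{align}
Here $\bH$, $\bn$, and $(\bs,\bx)$ are independent. We assume $0<\Var X<\infty$; for constant $X$ the data are useless and there is nothing to prove.

\begin{defi}
In the \emph{large-system limit}, $\bH\in\CC^{M\times N}$ has i.i.d.\ $\CN(0,1/M)$ entries, $M\to\infty$, and $N/M\to\beta\in(0,\infty)$.
\end{defi}

\begin{defi}
In \emph{data detection}, $S$ lies in a finite set $\cO$ and the loss is $c(s,\hat s)=1\{s\ne\hat s\}$. In \emph{signal estimation}, $\E|S|^2<\infty$ and $c(s,\hat s)=|s-\hat s|^2$. The \emph{Bayes risk} is $R_N=\min_{\hat s}\E\,c(s_\ell,\hat s(\cD))$, which does not depend on $\ell$. In data detection, the minimizer $\hat s^{\mathrm{IO}}_\ell$ is the \emph{individually optimal (IO) detector}.
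\end{defi}

\subsection{Contributions}

The main optimality theorem of Ghods, Jeon, Maleki, and Studer \cite[Thm.~6]{GJMS} says that their algorithm, AMPI, attains the IO error rate if its state evolution has a unique fixed point. State evolution already gives the error rate of AMPI, so the difficulty is to show that no detector does better. In \cite{GJMS}, this step rests on three hypotheses: the validity of the replica analysis of \cite{GV}, and the ``hard-soft'' and ``fixed-D'' assumptions on the IO detector.

We prove the theorem without these hypotheses. Call a vector \emph{$\tau$-masked} if the data reveal no more about any fixed number of its entries than an observation of those entries in Gaussian noise of variance $\tau$. Let $\Psi(\tau)$ be the minimum mean-squared error (MMSE) for estimating $X$ in such noise. The proof consists of two implications:
\begin{align*}
\bx\text{ is $\tau$-masked}\ &\Longrightarrow\ \bn\text{ is $\beta\Psi(\tau)$-masked}&&\text{(delete rows)},\\
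\bn\text{ is $\tau$-masked}\ &\Longrightarrow\ \bx\text{ is $(N_0+\tau)$-masked}&&\text{(delete columns)}.
\end{align*}
Their composition is the state-evolution map, and $\bn$ is trivially $0$-masked. We thus approach the fixed point from below, while AMPI approaches it from above.

The only non-textbook result we use is state evolution for approximate message passing (AMP). As in \cite{GJMS}, it serves to evaluate the algorithm. It plays no part in the lower bound. For completeness, we also prove the companion theorem on optimality within the AMP framework \cite[Thm.~2]{GJMS}.

\subsection{Related Results}

The replica prediction for real-valued systems was proved, under conditions on the prior, by Reeves and Pfister \cite{RP} and by Barbier, Macris, Dia, and Krzakala \cite{BMDK}. The first proof analyzes increments of the mutual information, and the second combines interpolation with spatial coupling. The simplest general proof known to us is by adaptive interpolation \cite{BKMMZ}. It perturbs the model, proves concentration of the free energy and of the overlap, and derives matching bounds on the mutual information, from which the MMSE of $\bx$ is then extracted. The error rate for $\bs$ takes a further argument. These works also cover multiple fixed points, where our bound need not be tight.

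If there is no phase transition along an entire path of system parameters, one can instead integrate the error of message passing along that path; see \cite{MT} and \cite[Rem.~1]{RP}. The theorem of \cite{GJMS} assumes uniqueness only at the operating point, and so does our proof.

The closest idea to ours is the genie-aided sandwich for \emph{sparse} matrices; see Montanari and Tse \cite{MT}, Guo and Wang \cite{GW}, and the account in \cite[App.~B]{Rangan}. There one reveals the inputs outside a tree-shaped neighborhood, which yields the recursion started from zero. Dense matrices have no such neighborhoods, and masking is our replacement for them.

Our ingredients are classical. Masking is an asymptotic form of Blackwell's comparison of experiments \cite{Blackwell}. Deleting rows and columns is the cavity method \cite{Talagrand}, whose likelihood-ratio form is developed in \cite{SS,MRS}. Analyzing a Gaussian projection with two independent copies goes back at least to \cite{DF}. Cavity arguments normally require concentration of the posterior overlaps as a separate input (see \cite[Sec.~2]{MRS}). What appears to be new here is the one-sided induction, in which the law of large numbers within blocks supplies all the concentration that is needed.

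\subsection{Notation}

We write $\bv_{[k]}$ for the first $k$ entries of $\bv$, $\langle\bv\rangle$ for the average of its entries, and $\bv^\He$ for its conjugate transpose. The symbol $\partial$ is the Wirtinger derivative $\partial/\partial z$. Throughout, $W\sim\CN(0,1)$ is independent of everything else, and $Z_\tau=X+\sqrt\tau\,W$. Unlabeled limits are large-system limits, and $o_P$, $O_P$ denote orders in probability.

\subsection{Paper Outline}

Section~\ref{sec:ampi} recalls AMPI and state evolution. Section~\ref{sec:opt} states the optimality results, and Section~\ref{sec:conc} concludes. Appendices~\ref{app:lower} and~\ref{app:io} contain the new proof. Appendices~\ref{app:scalar} and~\ref{app:se} verify standard facts about the scalar channel and the algorithm.

\section{AMPI and State Evolution}\label{sec:ampi}

\subsection{The Scalar Channel}

Let $\sF(z,\tau)$ and $\sG(z,\tau)$ be the mean and variance of $X$ given $Z_\tau=z$. Define
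\[
\Psi(\tau)=\E\big|X-\E[X|Z_\tau]\big|^2,\qquad
R(\tau)=\min_d\E\,c(S,d(Z_\tau)),\qquad
T(\tau)=N_0+\beta\Psi(\tau).
\]
We denote the minimizing Bayes rule by $d(z,\tau)$, with ties in detection broken by a fixed order on $\cO$.

\begin{lem}\label{lem:scalar}
The functions $R$ and $\Psi$ are nondecreasing and continuous on $[0,\infty)$.
\end{lem}

The proof is in Appendix~\ref{app:scalar}. Put $\sigma_1^2=N_0+\beta\Var X$ and $\sigma_{t+1}^2=T(\sigma_t^2)$. These numbers are positive, because $\Psi(\tau)>0$ for $\tau>0$. Since $T$ is continuous, nondecreasing, and takes values in $[0,\sigma_1^2]$, its iterates satisfy
\begin{align}\label{eq:monotone}
T^j(0)\uparrow\tau_-\qquad\text{and}\qquad\sigma_t^2\downarrow\tau_+ ,
\end{align}
where $\tau_-$ and $\tau_+$ are the smallest and largest solutions in $[0,\infty)$ of the fixed-point equation
\begin{align}\label{eq:fp}
\tau=N_0+\beta\Psi(\tau).
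\end{align}

\subsection{The Algorithm}

Given scalar functions $\sF_1,\sF_2,\dots$, applied entrywise, AMP starts from $\hat x^1_\ell=\E X$ and $\br^1=\by-\bH\hat\bx^1$ and computes\footnote{The initialization $\br^1=\by$ printed in \cite{GJMS} is the case $\E X=0$.}
\begin{align}\label{eq:amp}
\bz^t=\hat\bx^t+\bH^\He\br^t,\qquad
\hat\bx^{t+1}=\sF_t(\bz^t),\qquad
\br^{t+1}=\by-\bH\hat\bx^{t+1}+\beta\langle\partial\sF_t(\bz^t)\rangle\,\br^t .
\end{align}

\begin{alg}[AMPI \cite{GJMS}]
Run \eqref{eq:amp} with $\sF_t=\sF(\cdot,\gamma_t^2)$, where $\gamma_1^2=\sigma_1^2$ and $\gamma_{t+1}^2=N_0+\beta\langle\sG(\bz^t,\gamma_t^2)\rangle$. At iteration $t$, output $\hat s^t_\ell=d(z^t_\ell,\gamma_t^2)$.
\end{alg}

Note that $\partial\sF(z,\tau)=\sG(z,\tau)/\tau$. For data detection, AMPI is also called LAMA-I.

\subsection{State Evolution}

The following theorem is due to Bayati and Montanari \cite[Thm.~2 and Sec.~3.3]{BM}. For the complex case, see \cite{MAYB} and \cite[Thm.~11]{KMCP}.

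\begin{thm}\label{thm:se}
Let $\sF_1,\dots,\sF_{t-1}$ be fixed Lipschitz functions, and set
\begin{align}\label{eq:se}
\tau_1=\sigma_1^2,\qquad \tau_{j+1}=N_0+\beta\,\E|\sF_j(Z_{\tau_j})-X|^2 .
\end{align}
Then $\frac1N\sum_\ell\psi(x_\ell,z^t_\ell)\to\E\,\psi(X,Z_{\tau_t})$ in probability for every $\psi:\CC^2\to\mathbb R$ that satisfies $|\psi(\bu)-\psi(\bv)|\le C(1+\|\bu\|+\|\bv\|)\|\bu-\bv\|$ for some $C$.
\end{thm}

We use it in the following form. The approximation argument that connects the two statements is in Appendix~\ref{app:se}.

\begin{lem}\label{lem:ampi}
In data detection, AMPI satisfies $\frac1N\sum_\ell c(s_\ell,\hat s_\ell^t)\to R(\sigma_t^2)$ in probability for every $t$. The same holds in signal estimation if $|d(z,\tau)|\le C(1+|z|)$, as is the case for bounded $S$ or additive Gaussian input noise.
\end{lem}

\section{Optimality of AMPI}\label{sec:opt}

\subsection{Optimality Within the AMP Framework}

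Consider running \eqref{eq:amp} with other functions $\sF_j$ and applying another rule $d$ to $\bz^t$. As in \cite[Sec.~III-A]{GJMS}, we compare algorithms that obey state evolution, so that the limiting loss is $\E\,c(S,d(Z_{\tau_t}))$ with $\tau_t$ given by \eqref{eq:se}.

\begin{thm}\label{thm:amp}
For all $t$, $\sF_1,\dots,\sF_{t-1}$, and $d$, we have $\E\,c(S,d(Z_{\tau_t}))\ge R(\sigma_t^2)$. Equality holds if $\sF_j=\sF(\cdot,\sigma_j^2)$ almost everywhere for all $j<t$ and $d$ is a Bayes rule. These conditions are also necessary, unless a constant guess attains $R(\sigma_t^2)$.
\end{thm}

This is \cite[Thm.~2]{GJMS}, without its uniqueness hypothesis. The proof in Appendix~\ref{app:scalar} condenses the monotonicity argument used there.

\subsection{A Lower Bound for All Estimators}

\begin{thm}\label{thm:lower}
In both data detection and signal estimation, $\liminf R_N\ge R(\tau_-)$.
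\end{thm}

Theorem~\ref{thm:lower} takes the place of the replica analysis. Its proof is in Appendix~\ref{app:lower}.

\subsection{Individually Optimal Data Detection}

\begin{thm}\label{thm:io}
Suppose that \eqref{eq:fp} has a unique solution $\tau_*$. Then for every $\epsilon>0$ there is a $t_0$ such that, for all $t\ge t_0$,
\[
\lim_{N\to\infty}\frac1N\sum_{\ell=1}^N\PP(\hat s^t_\ell\ne s_\ell)\ \le\
\lim_{N\to\infty}\frac1N\sum_{\ell=1}^N\PP(\hat s^{\mathrm{IO}}_\ell\ne s_\ell)+\epsilon .
\]
The two limits exist and equal $R(\sigma_t^2)$ and $R(\tau_*)$. The same holds if the error probabilities are conditioned on $\bH$ and the limits are taken in probability.
\end{thm}

This is \cite[Thm.~6]{GJMS} with the replica, hard-soft, and fixed-D hypotheses removed.\footnote{The statement in \cite{GJMS} prints $\epsilon\ge0$, but its proof is for $\epsilon>0$. In general $\epsilon=0$ is impossible, since $\sigma_t^2>\tau_*$ for every finite $t$.} The proof is in Appendix~\ref{app:io}. For signal estimation as in Lemma~\ref{lem:ampi}, the same argument shows that the limiting squared error of AMPI is at most $\liminf R_N+\epsilon$ for large $t$. AMPI is then optimal among all estimators, and not only within the AMP framework.

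\section{Conclusion}\label{sec:conc}

State evolution started from the prior describes what AMPI achieves. Started from zero, it bounds what any estimator can achieve, and each of its steps corresponds to one deletion of rows and one of columns. When the fixed point is unique, the two recursions meet and AMPI is individually optimal.

\appendices

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\subsection{Proof Outline}

If $N_0=0$, then $\tau_-=0$, and the bound follows by revealing $\bx$. So let $N_0>0$. By a \emph{system} we mean a sequence of models \eqref{eq:model}, indexed by $M$, in which $\bH$ has i.i.d.\ $\CN(0,1/M)$ entries, $M+o(M)$ rows, and $\beta M+o(M)$ columns. Deleting a fixed number of rows, or of columns together with their inputs, again gives a system.

\begin{defi}\label{def:mask}
Let $\bv$ stand for $\bx$ or for $\bn$. We say that $\bv$ is \emph{$\tau$-masked} if, for every system and every fixed $k$, there is a random vector $\bz\in\CC^k$, defined jointly with the system, such that
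\begin{enumerate}
\item[(i)] $\bz-\bv_{[k]}\sim\CN(\mathbf 0,\tau\bI_k)$, independently of $\bv_{[k]}$;
\item[(ii)] $\E[f(\bv_{[k]},\bz)\,|\,\cD]\to0$ in $L^2$ for every square-integrable $f$ with $\E[f(\bv_{[k]},\bz)\,|\,\bz]=0$.
\end{enumerate}
\end{defi}

Condition (ii) says that $\bv_{[k]}\to\bz\to\cD$ is asymptotically a Markov chain. By (i), the law of $(\bv_{[k]},\bz)$ does not depend on $M$. After truncating and recentering $f$, it therefore suffices to check (ii) for bounded $f$. For such $f$, it suffices to show that $\E[f\,\varphi(\cD)]\to0$ uniformly over $|\varphi|\le1$.

\begin{lem}\label{lem:rows}
If $\bx$ is $\tau$-masked, then $\bn$ is $\beta\Psi(\tau)$-masked.
\end{lem}

\begin{lem}\label{lem:cols}
If $\bn$ is $\tau$-masked, then $\bx$ is $(N_0+\tau)$-masked.
\end{lem}

We first deduce the theorem. The choice $\bz=\bn_{[k]}$ shows that $\bn$ is $0$-masked. By the two lemmas, $\bx$ is $\tau$-masked for $\tau=T^j(0)$ and every $j\ge1$. Take $k=1$ in Definition~\ref{def:mask}. For $g(S)\in L^2$, put $\bar g(x)=\E[g(S)|X=x]$ and $g_\tau(z)=\E[g(S)|Z_\tau=z]$. Since $s_1\to x_1\to\cD$ is a Markov chain, (ii) with $f=\bar g(x_1)-g_\tau(z)$ gives
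\[
\E[g(s_1)|\cD]=\E[\bar g(x_1)|\cD]=\E[g_\tau(z)|\cD]+o(1)\quad\text{in }L^2 .
\]
For detection, apply this to the indicators of the points of $\cO$. Jensen's inequality yields
\[
1-R_N=\E\max_{s\in\cO}\PP(s_1=s|\cD)\le\E\max_{s\in\cO}\PP(S=s|Z_\tau)+o(1)=1-R(\tau)+o(1).
\]
For estimation, $g(s)=s$ yields in the same way
\[
\E|S|^2-R_N=\E\big|\E[s_1|\cD]\big|^2\le\E\big|\E[S|Z_\tau]\big|^2+o(1)=\E|S|^2-R(\tau)+o(1).
\]
Thus $\liminf R_N\ge R(T^j(0))$. Letting $j\to\infty$ proves the theorem, by \eqref{eq:monotone} and Lemma~\ref{lem:scalar}.

\subsection{Gaussian Projections of a Masked Vector}

Both lemmas rest on one fact: a fresh Gaussian projection of a masked vector has a Gaussian component that the data cannot see.

\begin{lem}\label{lem:proj}
Let $\bv$ be $\tau$-masked. In a given system, let its entries have the law of $V$ and its length be $\lambda M+o(M)$. Put
\[
U=V-\E[V\,|\,V+\sqrt\tau\,W],\qquad \kappa=\lambda\,\E|U|^2,\qquad \alpha=\lambda\,\E|V|^2-\kappa .
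\]
Let $\bG$ have a fixed number $k$ of rows and i.i.d.\ $\CN(0,1/M)$ entries, independent of the system. From the system, $\bG$, and auxiliary randomness, one can construct independent vectors $\ba\sim\CN(\mathbf 0,\alpha\bI_k)$ and $\bb\sim\CN(\mathbf 0,\kappa\bI_k)$ such that $\bG\bv=\ba+\bb+o_P(1)$ and
\begin{align}\label{eq:proj}
\E[h(\ba,\bb)\,|\,\cD,\bG]\to0\ \text{ in }L^1\quad\text{for every integrable $h$ with }\E[h(\ba,\bb)\,|\,\ba]=0 .
\end{align}
\end{lem}

\begin{proof}
Primes denote conditionally independent copies given $\cD$.

\emph{Step 1: Splitting $\bv$.} Cut the coordinates into blocks of a fixed length $m$. By symmetry, each block has its own vector $\bz$ as in Definition~\ref{def:mask}. Draw these vectors independently given the system, and put
\[
q_i=v_i-\E[V\,|\,V+\sqrt\tau\,W=z_i],
\]
with $q_i=0$ on the fewer than $m$ leftover coordinates. Within a block $J$, the pairs $(v_i,q_i)$ are i.i.d.\ copies of $(V,U)$. We have $\E|U|^4<\infty$, because $U=-\sqrt\tau\,(W-\E[W|V+\sqrt\tau\,W])$. For $i\ne j$ in $J$, condition (ii) applies to $f=q_i^*q_j$. Hence
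\[
\E\Big|\sum_{i\in J}q_i^*q_i'\Big|^2=\sum_{i,j\in J}\E\big|\E[q_i^*q_j|\cD]\big|^2\le m\,\E|U|^4+o(1),
\]
with the same $o(1)$ for every block. The triangle inequality over the blocks gives
\[
\limsup\E|\bq^\He\bq'|/M\le\lambda\,(\E|U|^4/m)^{1/2}.
\]
Next, use $\E[U^*V]=\E|U|^2$, the $L^1$ law of large numbers within each block, and again the triangle inequality over the blocks. They show that the upper limits of $\E\big|\|\bq\|^2/M-\kappa\big|$ and $\E|\bq^\He\bv/M-\kappa|$ also vanish as $m\to\infty$. No independence between blocks is needed.

Now let $m$ grow sufficiently slowly with $M$, and put $\bp=\bv-\bq$. Since $\|\bv\|^2/M\to\alpha+\kappa$, we obtain, in probability,
\[
\|\bp\|^2/M\to\alpha,\qquad\|\bq\|^2/M\to\kappa,\qquad\bp^\He\bq/M\to0,\qquad\bq^\He\bq'/M\to0 .
\]
By Gram--Schmidt and rescaling, we may change $\bp$ and $\bq$ by $o_P(\sqrt M)$ in norm so that the first three relations become equalities. The fourth remains true, and now also holds in $L^2$ because $|\bq^\He\bq'|\le\kappa M$.

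\emph{Step 2: Projecting.} All these vectors are independent of $\bG$. Thus $\ba=\bG\bp$ and $\bb=\bG\bq$ have the stated law, and $\bG\bv=\ba+\bb+o_P(1)$. Let $\mathbf C_p=\E[\bp\bp^\He|\cD]$ and $\mathbf C_q=\E[\bq\bq^\He|\cD]$. Their Frobenius norms satisfy $\|\mathbf C_p\|_F\le\alpha M$ and $\E\|\mathbf C_q\|_F^2=\E|\bq^\He\bq'|^2=o(M^2)$, so
\[
\E|\bq^\He\bp'|^2=\E\operatorname{tr}(\mathbf C_q\mathbf C_p)\le\alpha M\,\E\|\mathbf C_q\|_F=o(M^2).
\]
Hence $\bq$ is asymptotically orthogonal to each of $\bp,\bp',\bq'$.

Suppose first that $h$ is bounded and continuous, with $\E\,h(\bw,\bb)=0$ for every fixed $\bw$. Then
\[
\E\big|\E[h(\ba,\bb)|\cD,\bG]\big|^2=\E\big[h(\bG\bp,\bG\bq)\,h(\bG\bp',\bG\bq')^*\big].
\]
Average the right side over $\bG$ first. The result is a continuous function of the Gram matrix of $(\bp,\bq,\bp',\bq')/\sqrt M$, which ranges over a compact set. This function vanishes when $\bq$ is orthogonal to the other three vectors, because $\bG\bq$ is then independent of their projections. So the right side tends to zero.

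Any $h$ in \eqref{eq:proj} is an $L^1$ limit of such functions: approximate it by a bounded continuous function and recenter. The approximation is uniform in $M$, since the law of $(\ba,\bb)$ is fixed.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:rows}}

Let $\bG$ consist of the first $k$ rows of $\bH$, and put $\bu=\bn_{[k]}$. Deleting these rows leaves a system with data $\cD_0$, and $\cD=(\cD_0,\bG,\bG\bx+\bu)$. Apply Lemma~\ref{lem:proj} to $\bx$ in the smaller system. Then $\kappa=\beta\Psi(\tau)$, and $\bu$ is independent of $(\cD_0,\bG,\bx,\ba,\bb)$. Hence
\[
\bz=\bu+\bb
\]
satisfies (i) with variance $\beta\Psi(\tau)$.

For (ii), let $f$ be bounded with $\E[f|\bz]=0$, and let $|\varphi|\le1$. Write $\rho$ for the density of $\bu$ and put $g(\bu,\bb)=f(\bu,\bu+\bb)\rho(\bu)$. Integrating over the value $\bw$ of $\bG\bx+\bu$ gives
\begin{align}\label{eq:rows}
\E[f\,\varphi(\cD)]=\E\int g(\bw-\bG\bx,\bb)\,\varphi(\cD_0,\bG,\bw)\,\mathrm d\bw
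=\int\E\big[h_\bw(\ba,\bb)\,\varphi(\cD_0,\bG,\bw)\big]\,\mathrm d\bw+o(1),
\end{align}
where
\[
h_\bw(\ba,\bb)=g(\bw-\ba-\bb,\bb)=f(\bw-\ba-\bb,\bw-\ba)\,\rho(\bw-\ba-\bb).
\]
Here we replaced $\bG\bx$ by $\ba+\bb$. The error is $o(1)$ uniformly in $\varphi$, because translation is continuous in $L^1$, $\|g(\cdot,\bb)\|_{L^1}\le\|f\|_\infty$, and the law of $\bb$ is fixed.

The average of $h_\bw$ over $\bb$ equals $\E[f|\bz=\bw-\ba]$ times the density of $\bz$ at $\bw-\ba$. So $\E[h_\bw|\ba]=0$ for almost every $\bw$. By \eqref{eq:proj}, the last integrand in \eqref{eq:rows} tends to zero uniformly in $\varphi$. It is dominated by $\E|h_\bw(\ba,\bb)|$, which does not depend on $M$ and has integral at most $\|f\|_\infty$. Dominated convergence proves (ii). \hfill$\square$

\subsection{Proof of Lemma~\ref{lem:cols}}

Put $\sigma^2=N_0+\tau$. Split off the first $k$ columns by writing $\bH=[\bG^\He,\bH_0]$ and $\bx=(\bu,\bx_0)$. Let $\QQ$ be the law under which these columns do not contribute to $\by$: that is, $\by=\bH_0\bx_0+\bn$, and $(\bu,\bG)$ has its usual law and is independent of this smaller system. With $\cD_0=(\by,\bH_0)$, we have $\cD=(\cD_0,\bG)$. Relative to $\QQ$, the true law of $(\bx,\by,\bH)$ has density
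\[
L=\exp\Big(\frac{2\operatorname{Re}\,\bu^\He\bG\bn-\|\bG^\He\bu\|^2}{N_0}\Big),\qquad\bn=\by-\bH_0\bx_0 .
\]
Under $\QQ$, apply Lemma~\ref{lem:proj} to the noise of the smaller system. Here $\kappa=N_0\tau/\sigma^2$ and $\alpha=N_0^2/\sigma^2$. Define
\[
\bz=\frac{\sigma^2}{N_0}\,\ba,\qquad
\tilde L=\exp\Big(\frac{2\operatorname{Re}\,\bu^\He(\ba+\bb)-\|\bu\|^2}{N_0}\Big).
\]
Since $\bG\bG^\He\to\bI_k$, we have $L-\tilde L\to0$ in $\QQ$-probability. Both variables have mean one, and the law of $\tilde L$ is fixed. As $(\tilde L-L)^+\le\tilde L$, it follows that
\begin{align}\label{eq:tv}
\E_\QQ|L-\tilde L|=2\,\E_\QQ(\tilde L-L)^+\to0 .
\end{align}

We first verify (i) and (ii) under the law $\tilde\PP=\tilde L\cdot\QQ$. Under $\QQ$, the vector $\bz\sim\CN(\mathbf 0,\sigma^2\bI_k)$ is independent of $\bu$. Integrating out $\bb$ gives
\[
\E_\QQ[\tilde L\,|\,\bu,\bz]=\exp\Big(\frac{2\operatorname{Re}\,\bu^\He\bz-\|\bu\|^2}{\sigma^2}\Big).
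\]
This is the density of $\CN(\bu,\sigma^2\bI_k)$ relative to $\CN(\mathbf 0,\sigma^2\bI_k)$. Under $\tilde\PP$, therefore, $\bu$ keeps its prior and (i) holds with variance $\sigma^2$.

Let $f$ be bounded with $\E_{\tilde\PP}[f|\bz]=0$, and put $h(\ba,\bb)=\E_\QQ[f(\bu,\bz)\tilde L\,|\,\ba,\bb]$. This function is integrable and does not depend on $M$. Moreover, $\E_\QQ[h|\ba]=\E_\QQ[\tilde L|\bz]\,\E_{\tilde\PP}[f|\bz]=0$. Since $\bu$ is independent of $(\cD_0,\bG,\ba,\bb)$ under $\QQ$, \eqref{eq:proj} gives
\[
\E_{\tilde\PP}[f\,\varphi(\cD)]=\E_\QQ[h(\ba,\bb)\,\varphi(\cD_0,\bG)]\to0
\]
uniformly over $|\varphi|\le1$. This is (ii).

Finally, by \eqref{eq:tv}, the law of $(\bu,\cD)$ under $\tilde\PP$ is within $o(1)$ of the true law in total variation, and both have the same marginal for $\bu$. A maximal coupling given $\bu$ therefore replaces $\cD$ by data with the true law, leaves $(\bu,\bz)$ unchanged, and changes $\cD$ with probability $o(1)$. This preserves (i) and (ii). \hfill$\square$

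\section{Proof of Theorem~\ref{thm:io}}\label{app:io}

By Lemma~\ref{lem:ampi} and bounded convergence, the average error probability of AMPI tends to $R(\sigma_t^2)$. The IO detector is at least as good, so Theorem~\ref{thm:lower} gives
\[
R(\tau_*)\le\liminf R_N\le\limsup R_N\le R(\sigma_t^2)\qquad\text{for every }t .
\]
By \eqref{eq:monotone} and Lemma~\ref{lem:scalar}, $R(\sigma_t^2)\downarrow R(\tau_*)$. This proves the unconditional statement.

Let $e_t$ and $e_{\mathrm{IO}}$ be the average error probabilities given $\bH$. Lemma~\ref{lem:ampi} gives $e_t\to R(\sigma_t^2)$ in $L^1$. Since $e_{\mathrm{IO}}\le e_t$ for all $t$, we get $\E(e_{\mathrm{IO}}-R(\tau_*))^+\to0$. Together with $\E\,e_{\mathrm{IO}}=R_N\to R(\tau_*)$, this shows that $e_{\mathrm{IO}}\to R(\tau_*)$ in $L^1$. \hfill$\square$

\section{Proofs of Lemma~\ref{lem:scalar} and Theorem~\ref{thm:amp}}\label{app:scalar}

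\subsection{Proof of Lemma~\ref{lem:scalar}}

It suffices to treat $R$, since $\Psi$ is the case $S=X$ with squared loss. Adding independent noise to an observation cannot lower the Bayes risk, so $R$ is nondecreasing. For continuity, it is enough that $\tau\mapsto\E[g(X)|Z_\tau]$ be continuous in $L^2$ whenever $g(X)\in L^2$. By approximation, take $g$ bounded and continuous. For $\tau>0$, use Bayes' formula and bounded convergence. At $\tau=0$, use $\|g(X)-\E[g(X)|Z_\tau]\|_{L^2}\le\|g(X)-g(Z_\tau)\|_{L^2}\to0$. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:amp}}

By \eqref{eq:se}, $\tau_{j+1}\ge T(\tau_j)$, with equality exactly when $\sF_j=\sF(\cdot,\tau_j)$ almost everywhere. Induction gives $\tau_t\ge\sigma_t^2$, and so $\E\,c(S,d(Z_{\tau_t}))\ge R(\tau_t)\ge R(\sigma_t^2)$. The stated choices give equality throughout.

For necessity, suppose that $R(\tau)=R(\tau')$ with $0<\tau<\tau'$. Realize $Z_{\tau'}$ as $Z_\tau$ plus independent noise. Then $d(Z_{\tau'},\tau')$ is almost surely an optimal decision given $Z_\tau$. The pair $(Z_\tau,Z_{\tau'})$ has a positive density, so by Fubini's theorem some constant $d(z',\tau')$ attains $R(\tau)$. For $\Psi$ this is impossible, since a linear estimate of $X$ beats every constant. Thus $T$ is strictly increasing. Unless a constant attains $R(\sigma_t^2)$, equality forces $\tau_t=\sigma_t^2$, and hence equality at every step above. \hfill$\square$

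\section{Proof of Lemma~\ref{lem:ampi}}\label{app:se}

Theorem~\ref{thm:se} says that the empirical law of $(x_\ell,z^t_\ell)$ converges weakly and with its second moments, in probability. We call this \emph{empirical convergence}. It implies convergence of the averages of functions with a common quadratic growth bound, provided that they converge locally uniformly to a continuous limit near almost every point.

\subsection{The Iterates of AMPI}

Two applications of Jensen's inequality give
\[
e^{\E[|X-z|^2\,|\,Z_\tau=z]/\tau}\le\E\big[e^{|X-z|^2/\tau}\,\big|\,Z_\tau=z\big]=\frac1{\E\,e^{-|X-z|^2/\tau}}\le e^{\E|X-z|^2/\tau}.
\]
Hence $|\sF(z,\tau)-z|^2+\sG(z,\tau)\le\E|X-z|^2$, so $\sF$ grows at most linearly and $\sG$ at most quadratically. Applied to $S$, the same bound gives linear growth of $d$ under additive Gaussian input noise.

Let $\chi$ be smooth, compactly supported, and equal to one near the origin. Run \eqref{eq:amp} with the Lipschitz functions $\tilde\sF_j(z)=\chi(z/K)\sF(z,\sigma_j^2)$, and mark its iterates with tildes. The variances \eqref{eq:se} tend to $\sigma_j^2$ as $K\to\infty$. If $K$ grows sufficiently slowly with $N$, Theorem~\ref{thm:se} thus shows that $(\bx,\tilde\bz^j)$ converges empirically to $(X,Z_{\sigma_j^2})$ for all $j\le t$.

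Suppose that $\hat\bx^j$ and $\br^j$ differ from their counterparts by $o_P(\sqrt N)$, and that $\gamma_j^2\to\sigma_j^2$ in probability. This holds for $j=1$. Since $\|\bH\|=O_P(1)$, we get $\|\bz^j-\tilde\bz^j\|=o_P(\sqrt N)$. Thus $(\bx,\bz^j,\tilde\bz^j)$ converges empirically to $(X,Z_{\sigma_j^2},Z_{\sigma_j^2})$. The averages of
\[
|\sF(z_\ell^j,\gamma_j^2)-\tilde\sF_j(\tilde z_\ell^j)|^2,\qquad \sG(z_\ell^j,\gamma_j^2),\qquad \partial\tilde\sF_j(\tilde z_\ell^j)
\]
therefore tend to $0$, $\Psi(\sigma_j^2)$, and $\Psi(\sigma_j^2)/\sigma_j^2$, respectively. By \eqref{eq:amp}, the hypothesis holds for $j+1$. By induction, $\gamma_t^2\to\sigma_t^2$ and $(\bx,\bz^t)$ converges empirically to $(X,Z_{\sigma_t^2})$.

\subsection{The Final Decision}

In estimation, $d(z,\tau)$ is continuous for $\tau>0$. In detection, it maximizes $\E[1\{S=s\}e^{-|z-X|^2/\tau}]$ over $s\in\cO$. These functions are real analytic in $z$. At $\tau=\sigma_t^2$, any two of them thus agree only on a null set or agree identically. In the latter case they agree for all $\tau$, since Gaussian convolution is injective. So $d$ is constant near $(z,\sigma_t^2)$ for almost every $z$.

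Expand the loss as $1-\sum_{s\in\cO}1\{s_\ell=s\}1\{\hat s^t_\ell=s\}$ or as $|s_\ell|^2-2\operatorname{Re}(s_\ell^*\hat s^t_\ell)+|\hat s^t_\ell|^2$. The averages of the terms involving only $s_\ell$ or only $\hat s^t_\ell$ converge by the law of large numbers and by empirical convergence.

Each remaining term has the form $g(s_\ell)h(z^t_\ell,\gamma_t^2)$, with $g(S)\in L^2$ and $h$ of at most linear growth. By the Cauchy--Schwarz inequality and $L^2$ approximation, we may take $g$ bounded. Given $(\bx,\cD)$, the $s_\ell$ are independent, so Chebyshev's inequality lets us replace $g(s_\ell)$ in the average by $\bar g(x_\ell)=\E[g(S)|X=x_\ell]$. By $L^2$ approximation again, we may take $\bar g$ bounded and continuous. Empirical convergence then gives the limit $\E[g(S)h(Z_{\sigma_t^2},\sigma_t^2)]$. The limits of all the terms add up to $R(\sigma_t^2)$. \hfill$\square$

\end{document}
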